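\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\vep}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title[Type II error of the distance covariance test]{Sharp lower bounds for the
type II error of the bootstrap distance covariance test for random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matsui, Mikosch, Roozegar and Tafakori test the independence of two random
fields by bootstrapping their distance covariance of order $\beta$. We study the
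type II error of this test, in its $U$-statistic form, at a fixed alternative
and at any level below $0.448$ outside a countable set. For completely observed
fields with finite $\beta$th moments, the error is exponentially small if and
only if $((1+\|X\|_2)(1+\|Y\|_2))^{\beta/2}$ has an exponential moment. For
linearly dependent symmetric $\alpha$-stable sheets, observed on a lattice or at
random locations, it is asymptotic to an explicit multiple of
$n^{1-\alpha/\beta}$ if $\beta<\alpha$, has order $(\log n)^{-1/2}$ if
$\beta=\alpha$, and stays away from zero if $\beta>\alpha$. This holds however
fast the number of locations grows. For imperfectly dependent sheets and
$\beta<\alpha$, the permutation test based on the $V$-statistic has error of
exact order $n^{1-2\alpha/\beta}$.\\
Keywords: Distance covariance, random field, bootstrap, type II error, stable
sheet, large deviations
\end{abstract}
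\subjclass{Primary 62G10; Secondary 62G09 62G20 60F10 60G52}
\maketitle

\section{Introduction to the problem}
\subsection{Distance covariance for random fields and literature review}
Let $X,Y$ be measurable random fields with square-integrable paths on a bounded
Borel set $B\subset\mathbb R^d$ of Lebesgue measure one. Let $Z_i=(X_i,Y_i)$ be
iid copies of $(X,Y)$, and fix $\beta\in(0,2)$. If
$\E[\|X\|_2^\beta+\|Y\|_2^\beta]<\infty$, the {\em distance covariance} is
\[
T_\beta(X,Y)=\E[D_XD_Y],\qquad
D_X=\Delta-\E[\Delta\mid X_1]-\E[\Delta\mid X_2]+\E[\Delta],
\]
where $\Delta=\|X_1-X_2\|_2^\beta$ and $D_Y$ is defined likewise. It was
introduced for vectors by Sz\'ekely et al.\ \cite{SRB}. For elements of
separable Hilbert spaces with finite $\beta$th moments it is finite,
non-negative, and zero exactly under independence; see Lyons \cite{Ly}, Dehling
et al.\ \cite{DMMST} and, in this generality, Janson \cite[Theorem 6.6]{Ja}.

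Matsui et al.\ \cite{MMRT}, extending \cite{DMMST}, build an independence test
on this quantity for fields observed on a lattice or at random locations. Its
critical value comes from the bootstrap of Arcones and Gin\'e \cite{AG}. Their
theory concerns the null hypothesis, and they examine the power by simulation.
Their tables have a feature which the theory does not address. Under weak
dependence, Brownian and $1.8$-stable sheets give nearly the same power. Under
strong dependence the power reaches $100\%$ for Brownian sheets, but for stable
sheets it levels off between $94\%$ and $99\%$. We ask whether such a loss is
inherent in the test, and whether more observation points could remove it.

The sample distance covariance is consistent under $\beta$th moments \cite{Ja},
and consistency of permutation tests is studied by Rindt et al.\ \cite{RSS}.
Exponentially small type II errors are known for one- and two-sample tests with
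bounded kernels; see Zhu et al.\ \cite{ZCCY}. The closest earlier work is Leyder
et al.\ \cite{LRR}. They show that one outlier $(x,y)$ adds about
$4|x|^\beta|y|^\beta/n^2$ to the sample distance covariance, and they recommend
bounded injective transformations of the data. Our concern is the effect of
such a point on the {\em critical value}, when the point belongs to the
distribution being tested. We use two classical ideas. Extreme observations
enter the bootstrap with Poisson weights (Athreya \cite{At}, Knight \cite{Kn}),
and a large deviation of a heavy-tailed sum is caused by one summand (see
Nagaev \cite{Na}). We know of no earlier exact rate for the type II error of a
distance covariance test under heavy tails.

\subsection{The bootstrap test on a lattice and at random locations}
A {\em design} is a sequence of probability measures $\mu_n$ on $B$, each of
which is finitely supported or equal to Lebesgue measure. With $n$ replicates,
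distances are computed from
\[
\|f\|_{(n)}=\Big(\int_Bf^2\,d\mu_n\Big)^{1/2}.
\]
In the lattice case of \cite{MMRT}, $\mu_n$ is uniform on $p_n\to\infty$ grid
points. In the random location case we condition on the locations, as is done
there, and $\mu_n$ is their empirical measure. In both cases $\mu_n$ converges
weakly to Lebesgue measure (almost surely, in the second). If every $\mu_n$ is
Lebesgue measure we speak of {\em complete observation}.

Let $h$ be the symmetrization of
\[
\|x_1-x_2\|_{(n)}^\beta\big(\|y_1-y_2\|_{(n)}^\beta+\|y_3-y_4\|_{(n)}^\beta
-2\|y_1-y_3\|_{(n)}^\beta\big)
\]
in the four arguments $z_i=(x_i,y_i)$. Write $T_n$ and $\wt T_n$ for the $V$-
and $U$-statistics with kernel $h$. Let $F_n$ be the empirical law of
$Z_1,\dots,Z_n$, and put
\[
h_2(z_1,z_2;F_n)=\int h\;d\big((\delta_{z_1}-F_n)\times(\delta_{z_2}-F_n)
\times F_n\times F_n\big).
\]
For an iid sample $(Z_i^*)$ from $F_n$, define
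\[
S_n^*=\frac6{n^2}\sum_{1\le i\ne j\le n}h_2(Z_i^*,Z_j^*;F_n),\qquad
s_n^*=\inf\{x:\P^*(S_n^*\le x)\ge1-\xi\}.
\]
The test with nominal level $\xi$ rejects independence if $\wt T_n>s_n^*$. Its
type II error is
\[
\Pi_n=\P(\wt T_n\le s_n^*).
\]
Dividing both sides by the denominator of the sample distance correlation does
not change the test. We work with the exact bootstrap quantile throughout.

In the notation of \cite{MMRT} we have $nS_n^*=6\,U_n(Z^*)$. That paper states
bootstrap consistency up to location and scale. The Hoeffding decomposition
dictates the factor $6$, and with $\wt T_n$ no location correction is needed.
One can also use $T_n$ with an estimated location. For that variant we obtain
lower bounds only; see Proposition~\ref{prop:plug}.

The level enters through a Poisson variable $N$ with mean one. Put
$\eta(N)=N^2-3N+1$. For bootstrap tests we always assume that
\begin{equation}\label{eq:level}
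\P(\eta(N)>q)<\xi<\P(\eta(N)\ge q)\qquad\mbox{for some }q\ge1 .
\end{equation}
This determines $q$. It covers every $\xi\in(0,1-3/(2e))$, where
$1-3/(2e)=0.4481\ldots$, except the values $\P(N\ge j)$, $j\ge4$. We have $q=1$
for both $\xi=0.1$ and $\xi=0.05$, and $q=5$ for $\xi=0.01$.

\subsection{Organization of the paper}
One mechanism lies behind the bootstrap results. Suppose that one observation is
so large that it adds $w$ to $T_n$. It has little effect on $\wt T_n$, which
contains no diagonal terms. But it is resampled about $N$ times, and so it adds
$w\,\eta(N)$ to $S_n^*$. The test therefore misses the dependence when
$q\,w>T_\beta(X,Y)$. We develop this
\begin{enumerate}
\item[(i)] in Section~\ref{sec:general} for general dependent fields with finite
$\beta$th moments;
\item[(ii)] in Section~\ref{sec:stable} for the stable model of \cite{MMRT} and
all $\alpha,\beta\in(0,2)$;
\item[(iii)] in Section~\ref{sec:other} for two other critical values in that
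model, when $\beta<\alpha$.
\end{enumerate}
Section~\ref{sec:mc} returns to the published power tables. The proofs occupy
Sections~\ref{sec:one}--\ref{sec:pfother} and the Appendix.

The letter $c$ stands for positive constants which do not depend on $n$ and may
change from line to line. We write $a_n\asymp b_n$ if $a_n/b_n$ is eventually
bounded away from zero and infinity.

\section{Random fields with finite $\beta$th moments}\label{sec:general}
\subsection{Technical conditions}
We need neither smoothness of the fields nor a growth rate for the number of
locations.\\[2mm]
{\bf Condition (A)}
\begin{enumerate}
\item[(A1)] {\em Moments.} The variables
$\|X\|_{(n)}^\beta+\|Y\|_{(n)}^\beta$, $n\ge1$, are uniformly integrable.
\item[(A2)] {\em Discretization.} $\|X_1-X_2\|_{(n)}\to\|X_1-X_2\|_2$ in
probability, and the same holds for $Y$.
\item[(A3)] {\em Dependence.} $X$ and $Y$ are dependent as elements of $L^2(B)$.
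\end{enumerate}
Condition (A2) holds if $\mu_n$ converges weakly to Lebesgue measure and the
paths are bounded and almost everywhere continuous. Under (A), Fatou's lemma
gives finite $\beta$th moments of $\|X\|_2$ and $\|Y\|_2$, so that
$T:=T_\beta(X,Y)\in(0,\infty)$. Define
\[
A_n^X(x)=2\,\E[\|x-X\|_{(n)}^\beta]-\E[\|X_1-X_2\|_{(n)}^\beta],\qquad
W^{(n)}=\big(A_n^X(X)\,A_n^Y(Y)\big)^{1/2}.
\]
For the norm $\|\cdot\|_2$ we write $A^X$ and $W$. By \eqref{eq:size} and
Lemma~\ref{lem:pop}(2) below, $W$ lies between two positive multiples of
$((1+\|X\|_2)(1+\|Y\|_2))^{\beta/2}$.

\subsection{Main result}
\begin{theorem}\label{thm:general}
Assume {\rm (A)} and \eqref{eq:level}. Put $\tau=(T/q)^{1/2}$ and let
$0<\tau_-<\tau<\tau_+$.
\begin{enumerate}
\item[\rm 1.] We have $\Pi_n\to0$ and
\[
\Pi_n\ge(1-o(1))\,n\,\P(W^{(n)}>\tau_+n).
\]
\item[\rm 2.] If $\kappa>1$ and $\sup_n\E[(W^{(n)})^s]<\infty$ for all
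$s\in(1,\kappa)$, then for every $t<2(\kappa-1)$,
\[
\Pi_n\le n\,\P(W^{(n)}>\tau_-n)+O(n^{-t}).
\]
\item[\rm 3.] If $\sup_n\E[\exp(tW^{(n)})]<\infty$ for some $t>0$, then
$\Pi_n=O(e^{-cn})$.
\end{enumerate}
\end{theorem}
The proof is given in Section~\ref{sec:pfgeneral}.

\begin{corollary}\label{cor:general}
Assume {\rm (A)}, \eqref{eq:level} and complete observation.
\begin{enumerate}
\item[\rm 1.] $\Pi_n=O(e^{-cn})$ for some $c>0$ if and only if
$\E[e^{tW}]<\infty$ for some $t>0$.
\item[\rm 2.] If $\P(W>x)$ is regularly varying with index $-\kappa<-1$, then
$\Pi_n\sim n\,\P(W>\tau n)$.
\end{enumerate}
\end{corollary}
\begin{proof}
{\bf 1.} If $\Pi_n$ is exponentially small, then so is $\P(W>\tau_+n)$, by part
1 of the theorem. The converse is part 3.\\
{\bf 2.} Use parts 1 and 2 with $t\in(\kappa-1,2\kappa-2)$, and let
$\tau_\pm\to\tau$.
\end{proof}

\subsection{Some examples}
In these examples $\mu_n$ converges weakly to Lebesgue measure on $[0,1]^d$.

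\begin{example}\label{ex:gauss}
Let $X,Y$ be dependent fractional Brownian sheets. Then
$W^{(n)}\le c\,(1+\sup|X|^\beta+\sup|Y|^\beta)$, and the suprema have Gaussian
tails. Hence $\Pi_n$ is exponentially small.
\end{example}

\begin{example}
The bootstrap theory of \cite{MMRT} takes $\beta=1$ and assumes integrated
fourth moments. Let $X=Y$ be a fixed non-zero bounded function multiplied by a
Pareto variable of index $\alpha>4$, and let it be completely observed. The
fourth moments are finite, and Corollary~\ref{cor:general} gives
$\Pi_n\asymp n^{1-\alpha}$. So this moment assumption implies no bound
$O(n^{-3-\vep})$ with $\vep>0$, even under perfect dependence.
\end{example}

\begin{example}\label{ex:arctan}
Let $X,Y$ be dependent, with almost everywhere continuous paths and arbitrary
tails. In the spirit of \cite{LRR}, apply the test to $\arctan X$ and
$\arctan Y$. These fields are bounded and dependent, so the type II error is
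exponentially small. The slow rates found below are thus a property of the test
and can be avoided.
\end{example}

\section{Stable sheets}\label{sec:stable}
\subsection{Technical conditions}
We consider the model of the simulation study in \cite{MMRT}, with general
$\alpha$ and $d$.\\[2mm]
{\bf Condition (S)}
\begin{enumerate}
\item[(S1)] $X,X'$ are iid symmetric $\alpha$-stable L\'evy sheets on
$B=[0,1]^d$, $\alpha\in(0,2)$. The increment over a rectangle $R$ has
characteristic function $\exp(-|R|\,|t|^\alpha)$.
\item[(S2)] $Y=\rho X+\sigma X'$, where $\rho\in(0,1]$ and
$\sigma=(1-\rho^\alpha)^{1/\alpha}$.
\item[(S3)] $\mu_n$ converges weakly to Lebesgue measure.
\end{enumerate}
We take c\`adl\`ag versions. Their paths are bounded and continuous outside
countably many hyperplanes, so (A2) holds. Put
\[
\kappa=\frac\alpha\beta,\qquad
C_\alpha=\frac2\pi\,\Gamma(\alpha)\sin\frac{\pi\alpha}2,\qquad
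\Lambda=C_\alpha\Big(\frac2{2+\alpha}\Big)^d .
\]
We also need the kernel
\[
k_n(x,x')=\|x\|_{(n)}^\beta+\|x'\|_{(n)}^\beta-\|x-x'\|_{(n)}^\beta
\]
and its truncated second moment
\[
L_n(t)=\E\big[k_n(X_1,X_2)^2\,
\1\big(\|X_1\|_{(n)}^\beta\vee\|X_2\|_{(n)}^\beta\le t\big)\big].
\]

\subsection{Main result in the stable case}
\begin{theorem}\label{thm:stable}
Assume {\rm (S)} and \eqref{eq:level}.
\begin{enumerate}
\item[\rm 1.] If $\beta<\alpha$, then
\[
\Pi_n\sim\Lambda\,\Big(\frac{4\,q\,\rho^\beta}{T_\beta(X,Y)}\Big)^{\kappa/2}\,
n^{1-\kappa}.
\]
\item[\rm 2.] If $\beta=\alpha$, then $L_n(n)\asymp\log n$ and
\[
\Pi_n\sim2\,\Lambda\,\Big(\frac q{L_n(n)}\Big)^{1/2}\asymp\frac1{\sqrt{\log n}}.
\]
\item[\rm 3.] If $\beta>\alpha$, then $\liminf_n\Pi_n>0$.
\end{enumerate}
\end{theorem}
The proof is given in Section~\ref{sec:pfstable}. The constant in part 1 is the
same for every design satisfying (S3), including complete observation. Part 2
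covers the usual distance covariance, $\beta=1$, for Cauchy sheets. There the
leading term does not depend on $\rho$: the test misses $Y=X$ asymptotically as
often as it misses any fixed weak dependence. With still heavier tails the power
can tend to zero.

\begin{example}
Let $X=Y=e^{1/U}\Psi$, where $U$ is uniform on $(0,1)$ and $\Psi$ is a field
with values in $[1,2]$. The variable $e^{\beta/U}$ has a slowly varying tail. By
Darling's theorem \cite{Da}, the sum of $n$ iid copies divided by their maximum
tends to one in probability. Corollary~\ref{cor:mask} below then gives
$\Pi_n\to1$ for every design and every level satisfying \eqref{eq:level}.
\end{example}

\section{Other critical values for $T_n$}\label{sec:other}
Let $\pi$ be a uniform random permutation, and let $T_n^\pi$ be $T_n$ computed
from the pairs $(X_{\pi(j)},Y_j)$. The permutation test accepts independence if
$\P_\pi(T_n^\pi\ge T_n)>\xi$. Denote its type II error by $\Pi_n^{\rm perm}$.
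This test is not misled by a large jump common to both fields. It is misled by
a much larger jump in $Y$ alone.

\begin{theorem}\label{thm:perm}
Assume {\rm (S)} with $\beta<\alpha$ and $\rho<1$. Let $\xi\in(0,1)$, and let
$\zeta$ be the $(1-\xi)$-quantile of $A^X(X)$. Then
\[
n^{2\kappa-1}\,\Pi_n^{\rm perm}\to
\Lambda\,(1-\rho^\alpha)\Big(\frac2{T_\beta(X,Y)}\Big)^{\kappa}\,
\E\big[(\zeta-A^X(X))_+^\kappa\big]\in(0,\infty).
\]
\end{theorem}
For $\alpha=1.8$ and $\beta=1$, permutation thus improves $n^{-0.8}$ to
$n^{-2.6}$ and no further. Next we consider the bootstrap for $T_n$ with the
natural estimate of the location constant,
\[
\wh e_n=\frac1{n^4}\sum_{i,j=1}^n\|X_i-X_j\|_{(n)}^\beta
\sum_{i,j=1}^n\|Y_i-Y_j\|_{(n)}^\beta .
\]

\begin{proposition}\label{prop:plug}
Assume {\rm (S)} with $\beta<\alpha$ and $\rho<1$, and \eqref{eq:level}. For
large $n$, the test which rejects if $T_n>s_n^*+\wh e_n/n$ has type II error at
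least $c\,n^{1-2\kappa}$. If $q>1$, for example if $\xi=0.01$, the error is at
least $c\,n^{1-\kappa}$.
\end{proposition}
We do not determine the exact order for this variant. Both results are proved in
Section~\ref{sec:pfother}.

\section{A comparison with the published Monte Carlo study}\label{sec:mc}
The power tables in \cite[Section 6.2]{MMRT} use $d=2$, $\alpha=1.8$ and
$\beta=1$. By Theorem~\ref{thm:stable}, $n^{0.8}\,\Pi_n$ then has a positive
limit. It is the same for both sampling schemes and for both $\xi=0.05$ and
$\xi=0.1$. Here are the reported results for the strongest dependence,
$\rho=0.5$, expressed as frequencies of acceptance.
\begin{center}
\medskip
\begin{tabular}{|l|c||c|c|c||c|c|c|}
\hline
&&\multicolumn{3}{c||}{frequency in \%}&
\multicolumn{3}{c|}{frequency $\times\,n^{0.8}$}\\
\hline
design&$\xi\setminus n$&100&200&300&100&200&300\\
\hline
lattice&0.05&6.0&3.2&2.0&2.4&2.2&1.9\\
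lattice&0.1&4.6&2.6&1.4&1.8&1.8&1.3\\
random&0.05&5.6&3.2&1.8&2.2&2.2&1.7\\
random&0.1&4.6&2.6&1.8&1.8&1.8&1.7\\
\hline
\end{tabular}
\medskip
\end{center}
Each entry rests on $500$ runs, so the rescaled entries have standard errors of
about $0.4$ to $0.6$. They are compatible with a single constant. The twelve
corresponding Brownian frequencies are all zero, in line with
Example~\ref{ex:gauss}. This is only a consistency check. Three sample sizes
cannot identify an exponent, and \cite{MMRT} does not specify the location
correction used in the simulations.

\section{The influence of a single observation}\label{sec:one}
From now on $\|\cdot\|$ means $\|\cdot\|_{(n)}$. By Schoenberg's theorem
\cite{Sc}, $k_n$ is positive definite. So there is a map $\phi=\phi_n$ into a
separable Hilbert space, with norm $|\cdot|$, such that
\begin{equation}\label{eq:phi}
\ip{\phi(x)}{\phi(x')}=k_n(x,x'),\qquad\phi(0)=0,\qquad
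|\phi(x)-\phi(x')|^2=2\|x-x'\|^\beta .
\end{equation}
Tensor products carry the Hilbert--Schmidt norm.

In this section the sample is fixed. Center it at the mean of the observations
other than the first:
\[
a_j=\phi(X_j)-\frac1{n-1}\sum_{l\ge2}\phi(X_l),\qquad
b_j=\phi(Y_j)-\frac1{n-1}\sum_{l\ge2}\phi(Y_l),\qquad 1\le j\le n.
\]
Define
\begin{gather*}
C'=\frac1n\sum_{j\ge2}a_j\otimes b_j,\qquad T'=|C'|^2,\qquad
w=\frac{|a_1|^2|b_1|^2}{n^2},\qquad g=\frac{\ip{C'}{a_1\otimes b_1}}n,\\
r=\frac1{n^2}\sum_{j\ge2}|a_j|^2|b_j|^2
+\frac1{n^4}\sum_{j\ge1}|a_j|^2\sum_{j\ge1}|b_j|^2 .
\end{gather*}

\begin{proposition}\label{prop:one}
Assume \eqref{eq:level}. There are $c$ and $n_0$, depending only on $\xi$, with
the following property. If $n\ge n_0$, $1/n\le\vep\le1$, $T'+w\le M$ and
$r\le\vep^2M$, then
\[
|\wt T_n-T'-2g|+|T_n-T'-2g-w|+|s_n^*-q\,w|\le c\,\vep M .
\]
\end{proposition}
\begin{proof}
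Put $\wh a_j=a_j-a_1/n$ and $\wh b_j=b_j-b_1/n$. Both families sum to zero. Let
\[
\chi_j=\wh a_j\otimes\wh b_j,\quad \wh C=\frac1n\sum_j\chi_j,\quad
D=\frac1{n^2}\sum_j|\chi_j|^2,\quad
P=\frac1{n^4}\sum_j|\wh a_j|^2\sum_j|\wh b_j|^2,
\]
and $D_1=|\chi_1|^2/n^2=(1-1/n)^4w$. We have
$|\wh a_j|^2\le2|a_j|^2+2|a_1|^2/n^2$ and $\sum|\wh a_j|^2\le\sum|a_j|^2$, and
likewise for $b$. Therefore
\begin{equation}\label{eq:DP}
0\le D-D_1\le4r,\qquad P\le r .
\end{equation}

{\em The statistic $T_n$.} Let $F$ be a signed measure of mass one on
$\{1,\dots,n\}$. The integral $\int h\,dF^4$ does not change if a function of
the form $\psi(i)+\psi(j)$ is added to $\|X_i-X_j\|^\beta$ or to
$\|Y_i-Y_j\|^\beta$. These integrals determine the symmetric function $h$ on the
sample. By \eqref{eq:phi} we may thus replace the two powers of distances in $h$
by $-K_{ij}$ and $-K'_{ij}$, where $K_{ij}=\ip{\wh a_i}{\wh a_j}$ and
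$K'_{ij}=\ip{\wh b_i}{\wh b_j}$. This gives
\begin{equation}\label{eq:poly}
\int h\,dF^4=\Big|\int\chi\,dF-\int\wh a\,dF\otimes\int\wh b\,dF\Big|^2 .
\end{equation}
In particular $T_n=|\wh C|^2$. Since $\wh C=C'+(1-1/n)\,a_1\otimes b_1/n$,
\begin{equation}\label{eq:Tn}
T_n=T'+2(1-1/n)\,g+(1-1/n)^2w .
\end{equation}
As $|g|\le(T'w)^{1/2}\le M/2$, the claim for $T_n$ follows, and $T_n\le2M$.

{\em The statistic $\wt T_n$.} Let $\Sigma_2,\Sigma_3,\Sigma_4$ be the sums of
$K_{ij}K'_{ij}$, $K_{ij}K'_{il}$, $K_{ij}K'_{lm}$ over distinct indices. The
rows of $K$ and $K'$ sum to zero, so
\[
\Sigma_2=n^2(T_n-D),\qquad\Sigma_3=n^2D-\Sigma_2,\qquad
\Sigma_4=n^4P-4\Sigma_3-2\Sigma_2 .
\]
With falling factorials,
$\wt T_n=\Sigma_2/(n)_2-2\Sigma_3/(n)_3+\Sigma_4/(n)_4$. We obtain the following
form of a known identity (see Song et al.\ \cite{So}):
\[
\frac{n-3}n\,\wt T_n=T_n-\frac n{n-2}\,D+\frac{n^2}{(n-1)(n-2)}\,P .
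\]
The claim for $\wt T_n$ now follows from \eqref{eq:DP} and \eqref{eq:Tn}.

{\em The bootstrap.} In \eqref{eq:poly} take $F=F_n+t\nu$, where $\nu$ has mass
zero, and compare the coefficients of $t^2$. A symmetric matrix with zero row
sums is determined by its quadratic form on such $\nu$. Hence
\[
\big(6\,h_2(Z_i,Z_j;F_n)\big)_{i,j}=H(\Gamma-\Xi-\Xi^\top)H,
\]
where $H_{ij}=\delta_{ij}-1/n$, $\Gamma_{ij}=\ip{\chi_i}{\chi_j}$ and
$\Xi_{ij}=\ip{\wh C}{\wh a_i\otimes\wh b_j}$. Let $\Gamma^0$ be the matrix whose
only non-zero entry is $\Gamma^0_{11}=\Gamma_{11}$. By Cauchy--Schwarz and
\eqref{eq:DP}, in the Frobenius norm,
\[
\|\Gamma-\Gamma^0\|_F^2\le n^4(D^2-D_1^2)\le c\,n^4\vep^2M^2,\qquad
\|\Xi\|_F^2\le n^4\,T_nP\le c\,n^4\vep^2M^2 .
\]
Let $I_1,\dots,I_n$ be the resampled indices. If a symmetric matrix $\Psi$ has
zero row sums, the variables $\Psi_{I_iI_j}$, $i<j$, are orthogonal. Hence
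$\E^*[(\sum_{i\ne j}\Psi_{I_iI_j})^2]\le2\|\Psi\|_F^2$. Since $H$ is an
orthogonal projection, $S_n^*$ is within $c\,\vep M$ in $L^2(\P^*)$ of
\begin{align*}
\frac1{n^2}\sum_{i\ne j}(H\Gamma^0H)_{I_iI_j}
&=D_1\sum_{i\ne j}\Big(\1(I_i=1)-\frac1n\Big)\Big(\1(I_j=1)-\frac1n\Big)\\
&=D_1\Big(\eta(N_n)+\frac{2N_n-1}n\Big).
\end{align*}
Here $N_n=\#\{i:I_i=1\}$ is binomial $(n,1/n)$, and its moments are bounded in
$n$. Therefore
\[
\E^*\big[(S_n^*-w\,\eta(N_n))^2\big]\le c\,\vep^2M^2 .
\]
By \eqref{eq:level} there is $\theta>0$ such that, for large $n$,
$\P(\eta(N_n)>q)\le\xi-2\theta$ and $\P(\eta(N_n)\ge q)\ge\xi+2\theta$. By
Markov's inequality $|S_n^*-w\,\eta(N_n)|\le c\,\vep M$ outside an event of
probability $\theta$. Hence $|s_n^*-qw|\le c\,\vep M$.
\end{proof}

\begin{corollary}\label{cor:mask}
Assume \eqref{eq:level}. There are $\vep_0>0$ and $n_1$, depending only on
$\xi$, such that $\wt T_n<s_n^*$ whenever $n\ge n_1$ and, for some $i$,
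\[
\sum_{j\ne i}\|X_j\|^\beta<\vep_0\|X_i\|^\beta\qquad\mbox{and}\qquad
\sum_{j\ne i}\|Y_j\|^\beta<\vep_0\|Y_i\|^\beta .
\]
\end{corollary}
\begin{proof}
Let $i=1$ and $1/n\le\vep_0\le1/4$. Then $|a_1|\ge|\phi(X_1)|/2>0$ and
$\sum_{j\ge2}|a_j|^2\le\sum_{j\ge2}|\phi(X_j)|^2\le4\vep_0|a_1|^2$. The same
holds for $b$. Thus $w>0$, $T'\le16\vep_0^2w$, $|g|\le4\vep_0w$ and
$r\le20\vep_0^2w$. Proposition~\ref{prop:one} with $M=20w$ gives
$s_n^*-\wt T_n\ge(q-c\,\vep_0)w$, which is positive for small $\vep_0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{sec:pfgeneral}
We first bound the kernel. Let $\|x'\|\le\|x\|$. By the triangle inequality,
$|k_n(x,x')|\le2\|x'\|^\beta$ if $\beta\le1$. If $\beta>1$, the mean value
theorem gives $|k_n(x,x')|\le5\|x\|^{\beta-1}\|x'\|$. So, with
$\gamma=1\wedge(2/\beta-1)>0$,
\begin{equation}\label{eq:k}
k_n(x,x')^2\le25\,s\,s'\Big(\frac{s\wedge s'}{s\vee s'}\Big)^\gamma,\qquad
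s=\|x\|^\beta,\quad s'=\|x'\|^\beta .
\end{equation}
We also use the identity
\begin{equation}\label{eq:mix}
y^\beta=c_\beta\int_0^\infty(1-e^{-ty^2})\,t^{-1-\beta/2}\,dt,\qquad y\ge0 .
\end{equation}

Put $u(x)=\phi(x)-\E[\phi(X)]$ and $v(y)=\phi(y)-\E[\phi(Y)]$. By
\eqref{eq:phi} and (A1),
\begin{equation}\label{eq:size}
|u(x)|^2=A_n^X(x),\qquad\big||u(x)|-\sqrt2\,\|x\|^{\beta/2}\big|\le c,
\end{equation}
and likewise for $v$. Write $u_j=u(X_j)$, $v_j=v(Y_j)$ and
$C=\E[u_1\otimes v_1]$. The variables $W_j=|u_j|\,|v_j|$ are iid copies of
$W^{(n)}$.

\begin{lemma}\label{lem:pop}
Assume {\rm (A)}.
\begin{enumerate}
\item[\rm (1)] $(W^{(n)})$ is uniformly integrable, $|C|^2\to T$, and
$A_n^X(X)\to A^X(X)$ in $L^1$.
\item[\rm (2)] There is $c_0>0$ such that $|u(x)|\ge c_0$ and $|v(y)|\ge c_0$
for all $x,y$ and all large $n$.
\item[\rm (3)] For each $\vep>0$ there is $K_\vep$ such that, for all $n,x,y$,
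\[
|\ip C{u(x)\otimes v(y)}|\le\vep\,|u(x)|\,|v(y)|+K_\vep .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Uniform integrability follows from $2W_1\le|u_1|^2+|v_1|^2$ and
\eqref{eq:size}. By (A1) and (A2), $\|X_1-X_2\|^\beta$ converges in $L^1$, and
so do its conditional expectations. Hence $A_n^X(X)\to A^X(X)$ and
$\ip{u_1}{u_2}\to-D_X$ in $L^1$. Now $|C|^2=\E[\ip{u_1}{u_2}\ip{v_1}{v_2}]$. The
integrand tends to $D_XD_Y$ in probability. It is bounded by $W_1W_2$, which is
uniformly integrable by independence.

(2) Let $f_n(t)=\E[\exp(-t\|X_1-X_2\|^2)]$. The Gaussian kernel is positive
definite, so Cauchy--Schwarz gives $\E[\exp(-t\|x-X\|^2)]\le f_n(t)^{1/2}$. By
\eqref{eq:mix},
\[
A_n^X(x)\ge c_\beta\int_0^\infty\big(1-f_n(t)^{1/2}\big)^2\,t^{-1-\beta/2}\,dt .
\]
By (A3), $X$ is not degenerate. So (A2) and Fatou's lemma show that the
right-hand side has a positive lower limit. The same applies to $Y$.

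(3) By Cauchy--Schwarz and (A1),
\begin{align*}
|\ip C{u(x)\otimes v(y)}|&\le c\,|v(y)|\,\big(\E[\ip{u_1}{u(x)}^2]\big)^{1/2}\\
&\le c\,|v(y)|\,\big(1+(\E[k_n(X,x)^2])^{1/2}\big).
\end{align*}
By \eqref{eq:k} and (A1), $\E[k_n(X,x)^2]=o(\|x\|^\beta)$ as $\|x\|\to\infty$,
uniformly in $n$. In view of \eqref{eq:size}, the bound is at most
$\vep|u(x)||v(y)|$ if $\|x\|$ is large. By symmetry the same estimate holds if
$\|y\|$ is large. If neither is large, the inner product is bounded.
\end{proof}

Let $G_i=G_i(\vep)$ be the event on which
\begin{gather*}
\Big|\sum_{j\ne i}u_j\Big|\vee\Big|\sum_{j\ne i}v_j\Big|\le\vep\,(n-1),\\
\Big|\frac1n\sum_{j\ne i}u_j\otimes v_j-C\Big|\le\vep,\qquad
\sum_{j\ne i}W_j^2\le\vep^2n^2 .
\end{gather*}
It is independent of $Z_i$. Put $w_i=W_i^2/n^2$.

\begin{lemma}\label{lem:good}
Assume {\rm (A)} and \eqref{eq:level}, and let $\delta>0$. If $\vep$ is small
enough then, for large $n$, on $G_i$,
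\[
|\wt T_n-T|+|T_n-T-w_i|+|s_n^*-q\,w_i|\le\delta\,(1+w_i).
\]
\end{lemma}
\begin{proof}
Let $i=1$ and $\vep\le1\wedge(c_0/2)$. The constants $c$ in this proof do not
depend on $\vep$. On $G_1$ we have $|a_j-u_j|\le\vep\le\vep|u_j|/c_0$ for all
$j$, and likewise for $b_j$. Hence
\[
|a_1\otimes b_1-u_1\otimes v_1|\le c\,\vep W_1,\qquad|w-w_1|\le c\,\vep w_1 .
\]
Also $|C'-C|\le2\vep$, so $|T'-T|\le c\,\vep$ for large $n$. Since
$|u_j|\vee|v_j|\le W_j/c_0$, for $n\ge1/\vep$,
\[
r\le c\,\vep^2+c\,n^{-4}(|u_1|^2+\vep^2n^2)(|v_1|^2+\vep^2n^2)
\le c\,\vep^2(1+w_1).
\]
Lemma~\ref{lem:pop}(3) gives
$|g|\le c\,\vep W_1/n+K_\vep/n\le c\,\vep(1+w_1)$ for large $n$. Now apply
Proposition~\ref{prop:one} with $M=c\,(1+w_1)$.
\end{proof}

We proceed with the proof of the theorem. Recall that $q\tau^2=T$. Choose
$\delta$, and then $\vep<\tau_+$, so small that for large $n$, on $G_i$,
\begin{equation}\label{eq:decision}
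\mbox{the test accepts if }W_i>\tau_+n,\quad\mbox{and rejects if }W_i\le\tau_-n.
\end{equation}
It remains to estimate the probabilities of the events $G_i$. Given $\theta>0$,
choose $K$ such that $V_j=W_j\1(W_j>K)$ has mean at most $\theta$ for all $n$.
The vectors $z_j=(u_j,v_j,u_j\otimes v_j)$ satisfy $|z_j|\le c\,W_j$ and have
mean $(0,0,C)$. Let $E_n$ be the event
\[
\Big|\sum_{j=1}^n\big(z_j\1(W_j\le K)-\E[z_j\1(W_j\le K)]\big)\Big|\le\theta n .
\]
The norm on the left has mean $O(\sqrt n)$. The bounded differences inequality
\cite{Mc} thus gives $\P(E_n^c)=O(e^{-cn})$. On
$E_n\cap\{\sum_{j\ne i}V_j\le4\theta n\}$ we have
\[
\Big|\sum_{j\ne i}z_j-n\,\E[z_1]\Big|\le c\,(\theta n+K),\qquad
\sum_{j\ne i}W_j^2\le nK^2+16\,\theta^2n^2,
\]
where $c$ does not depend on $\theta$ or $K$. Fix $\theta$ so small that this
event is contained in $G_i$ for large $n$.

Put $p_n^\circ=\P(\sum_{j\le n}V_j>2\theta n)$. By the weak law of large numbers
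for uniformly integrable arrays, $p_n^\circ\to0$. Consequently $\P(G_1)\to1$,
and this holds for every $\vep>0$. If $E_n$ occurs but no $G_i$ does, then
$\sum_jV_j-\max_jV_j>4\theta n$. By \eqref{eq:decision} and
Lemma~\ref{lem:trim},
\begin{equation}\label{eq:upper}
\Pi_n\le n\,\P(W^{(n)}>\tau_-n)+(p_n^\circ)^2+O(e^{-cn}).
\end{equation}

{\bf 1.} The right-hand side of \eqref{eq:upper} tends to zero by uniform
integrability. The events $G_i\cap\{W_i>\tau_+n\}$ are disjoint, because
$W_j\le\vep n$ on $G_i$ for $j\ne i$. By \eqref{eq:decision} and independence,
\[
\Pi_n\ge\P(G_1)\,n\,\P(W^{(n)}>\tau_+n).
\]

{\bf 2.} We use the following result of Baum and Katz \cite{BK}. If $(R_j)$ is
iid with $\E[|R_1|^s]<\infty$ for some $s>1$, then for every $\theta>0$,
\begin{equation}\label{eq:BK}
\P\Big(\sum_{j=1}^n(R_j-\E[R_j])>\theta n\Big)=o(n^{1-s}).
\end{equation}
Let $s\in(1,\kappa)$. By Markov's inequality with an exponent in $(s,\kappa)$,
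all $W^{(n)}$ are stochastically dominated by one variable $\overline W$ with
finite $s$th moment. Choose $K$ above so that
$\E[\overline W\1(\overline W>K)]\le\theta$. The function $x\1(x>K)$ is
non-decreasing on $[0,\infty)$, so \eqref{eq:BK} gives $p_n^\circ=o(n^{1-s})$.
Insert this in \eqref{eq:upper}.

{\bf 3.} Now $\overline W$ can be chosen with an exponential moment. Then
$\P(W^{(n)}>\tau_-n)$ and $p_n^\circ$ are exponentially small by Chernoff's
bound.\qed

\section{Proof of Theorem~\ref{thm:stable}}\label{sec:pfstable}
Write $J=\|X\|^\beta$ and $J'=\|X'\|^\beta$, and $J_j,J_j'$ for their copies in
the sample. By Lemma~\ref{lem:tail},
\begin{equation}\label{eq:tail}
\P(J>x)\le c\,x^{-\kappa}\ \mbox{ for }x>0,\qquad
x^\kappa\,\P(J>x)\to\Lambda\ \mbox{ as }x\wedge n\to\infty .
\end{equation}
By \eqref{eq:phi},
\begin{equation}\label{eq:split}
|\phi(Y)-\phi(\rho X)|\le\sqrt{2J'},\qquad|\phi(Y)-\phi(\sigma X')|\le\sqrt{2J}.
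\end{equation}

\medskip\noindent
{\bf 1.} {\em Assume $\kappa>1$.} Then (A) holds. By \eqref{eq:size} and
\eqref{eq:split},
\[
|W^{(n)}-2\rho^{\beta/2}J|\le c\,(1+\sqrt J)(1+\sqrt{J'}).
\]
By independence, the moments of the right-hand side of any order below $2\kappa$
are bounded in $n$. So the moments of $W^{(n)}$ of order below $\kappa$ are
bounded, and for $x>0$,
\begin{equation}\label{eq:Wtail}
\P(W^{(n)}>xn)\sim\Lambda\,(2\rho^{\beta/2}/x)^\kappa\,n^{-\kappa}.
\end{equation}
Apply parts 1 and 2 of Theorem~\ref{thm:general}, with
$t\in(\kappa-1,2\kappa-2)$, and let $\tau_\pm\to\tau$.

\medskip\noindent
{\bf 2.} {\em Assume $\kappa=1$.} Put $\ell=\log n$ and $m=n\ell^{2/5}$.

{\em The order of $L_n$.} By \eqref{eq:tail}, $\E[J\1(y<J\le2y)]\le c$ for all
$y>0$. Apply \eqref{eq:k} on the sets $2^i<J/\|x\|^\beta\le2^{i+1}$,
$i\in\mathbb Z$, and sum the resulting geometric series. This gives
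\begin{equation}\label{eq:op}
\E[k_n(X,x)^2]\le c\,\|x\|^\beta\qquad\mbox{for all }x .
\end{equation}
Hence, for $1\le t'\le t$,
\[
L_n(t)-L_n(t')\le c\,\E[J\1(t'<J\le t)]\le c\,(1+\log(t/t')).
\]
Since $L_n(1)\le4$, we get $L_n(n)\le c\,\ell$ and $L_n(m)-L_n(n)=O(\log\ell)$.
For a lower bound, concavity and the parallelogram law give
\begin{align*}
k_n(x,x')+k_n(x,-x')
&\ge2\big(\|x\|^\beta+\|x'\|^\beta-(\|x\|^2+\|x'\|^2)^{\beta/2}\big)\\
&\ge2\,(2-2^{\beta/2})\,(\|x\|\wedge\|x'\|)^\beta .
\end{align*}
The last step holds because the middle expression increases in each norm. As $X$
is symmetric, for large $n$,
\[
L_n(n)\ge c\,\E[(J_1\wedge J_2)^2\1(J_1\vee J_2\le n)]
=c\int_0^n2y\,\P(y<J\le n)^2\,dy\ge c\,\ell .
\]
Here we used \eqref{eq:tail}, which gives $\P(y<J\le n)\ge c/y$ for
$y_0\le y\le n/2$ and a suitable $y_0$.

{\em Truncation.} Let $\wt u_j$ and $\wt v_j$ be $\phi(X_j)$ and $\phi(Y_j)$
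multiplied by $\1(J_j\vee J_j'\le m)$. Put $\wt C=\E[\wt u_1\otimes\wt v_1]$. By
\eqref{eq:split},
\[
\big|\wt C-\P(J'\le m)\,\E[\phi(X)\otimes\phi(\rho X)\1(J\le m)]\big|
\le2\,\E[\sqrt{JJ'}]\le c .
\]
The tensor-valued expectation here has squared norm $\rho^\beta L_n(m)$. Thus
$|\wt C|^2\sim t_n:=\rho^\beta L_n(n)$. Since $Y$ has the law of $X$,
Cauchy--Schwarz and \eqref{eq:op} give
\begin{equation}\label{eq:cross}
|\ip{\wt C}{\phi(x)\otimes\phi(y)}|\le c\,|\phi(x)|\,|\phi(y)| .
\end{equation}
For a large constant $K$, let $E_n$ now be the event on which
\begin{enumerate}
\item[(a)] $|n^{-1}\sum_j\wt u_j\otimes\wt v_j-\wt C|^2
+n^{-2}\sum_j(|\wt u_j|^4+|\wt v_j|^4)\le\ell^{19/20}$;
\item[(b)] $\sum_j(|\wt u_j|+|\wt v_j|)\le Kn$;
\item[(c)] $J_j\vee J_j'>m$ for at most one $j$, and $J_j\vee J_j'\le n\ell$ for
all $j$.
\end{enumerate}
The left-hand side of (a) has mean at most $c\,m/n$, so (a) fails with
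probability $O(\ell^{-11/20})$. The summands in (b) have bounded mean and
variance $O(\ell)$, so (b) fails with probability $O(\ell/n)$. By
\eqref{eq:tail}, (c) fails with probability $O(\ell^{-4/5})$. Hence
$\P(E_n^c)=o(\ell^{-1/2})$.

{\em The decision on $E_n$.} Put $\omega_j=|\phi(X_j)|\,|\phi(Y_j)|/n$. Relabel
the sample so that the exceptional index in (c), if there is one, is $1$. The
following estimates are uniform on $E_n$. By (b), $a_j-\phi(X_j)$ and
$b_j-\phi(Y_j)$ are bounded. With (c) this gives
\[
|a_1\otimes b_1-\phi(X_1)\otimes\phi(Y_1)|=o(n),\qquad\sqrt w=\omega_1+o(1).
\]
By (a) and (b), $|C'-\wt C|=O(\ell^{19/40})$. Hence $T'=t_n+o(\ell)$ and, by
\eqref{eq:cross}, $g=o(\ell+\omega_1^2)$. By (a), (c) and Cauchy--Schwarz,
$\sum_j(|a_j|^2+|b_j|^2)=O(n^{3/2}\ell^{1/2})$. Using (a) once more we get
$r=O(\ell^{19/20})$. Proposition~\ref{prop:one}, with $\vep=\ell^{-1/40}$ and
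$M=c\,(\ell+\omega_1^2)$, yields
\[
s_n^*-\wt T_n=q\,\omega_1^2-t_n+o(\ell+\omega_1^2).
\]
By (a), $\omega_j^2\le\ell^{19/20}$ for $j\ge2$, so we may replace $\omega_1$ by
$\max_j\omega_j$. Therefore, for each $\delta\in(0,1)$ and up to an error
$o(\ell^{-1/2})$, $\Pi_n$ lies between the two probabilities
\[
\P\big(\max_j\omega_j>(1\pm\delta)(t_n/q)^{1/2}\big).
\]
By \eqref{eq:split}, $|n\omega_j-2\rho^{\beta/2}J_j|\le2(J_jJ_j')^{1/2}$, and
the right-hand side has a bounded moment of order $3/2$. So \eqref{eq:tail}
gives $\P(\max_j\omega_j>x_n)\sim2\Lambda\rho^{\beta/2}/x_n$ whenever
$x_n\asymp\sqrt\ell$. Now let $\delta\to0$.

\medskip\noindent
{\bf 3.} {\em Assume $\kappa<1$.} For $y=Kn^{1/\kappa}$, \eqref{eq:tail} gives
\[
\P\Big(\sum_{j=1}^n(J_j+J_j')>y\Big)\le2n\,\E[J\wedge y]/y\le c\,K^{-\kappa}.
\]
Fix $K$ so that this is at most $1/2$. For $K'>K$ the events
\[
\Big\{J_i>K'n^{1/\kappa},\quad J_i'+\sum_{j\ne i}(J_j+J_j')\le Kn^{1/\kappa}\Big\},
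\qquad i=1,\dots,n,
\]
are disjoint. We have $\|Y_j\|^\beta\le2(J_j+J_j')$ and
$\|Y_i\|^{\beta/2}\ge(\rho^\beta J_i)^{1/2}-(J_i')^{1/2}$. So for large $K'$
each of these events implies the hypothesis of Corollary~\ref{cor:mask}. By
independence and \eqref{eq:tail}, $\liminf_n\Pi_n\ge\Lambda(K')^{-\kappa}/2$.\qed

\section{Proofs of Theorem~\ref{thm:perm} and Proposition~\ref{prop:plug}}
\label{sec:pfother}
Here $\kappa>1$, so (A) holds. We keep the notation $u_j,v_j,w_j,G_j,J_j,J_j'$.

\begin{proof}[Proof of Theorem~\ref{thm:perm}]
{\em The law of $A^X(X)$.} If $|s|^\alpha+|t|^\alpha=1$, then $sX+tX'$ has the
law of $X$. So if $x$ is in the support of $X$ in $L^2(B)$, then so is $(s+t)x$.
Hence this support is star-shaped about $0$. As $A^X$ is continuous, the support
of $A^X(X)$ is an interval containing $A^X(0)$. It follows that
\begin{equation}\label{eq:quant}
\P(A^X(X)\ge\zeta+\delta)<\xi<\P(A^X(X)>\zeta-\delta),\qquad\delta>0 .
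\end{equation}
The field $X$ has the law of $X^\circ_1-X^\circ_2$, where the $X_i^\circ$ are
iid copies of $2^{-1/\alpha}X$. Let $I$ be an independent fair Bernoulli
variable. With $\phi$ taken for the norm $\|\cdot\|_2$, we get from
\eqref{eq:phi} that
\[
A^X(x)-A^X(0)=\big|\E[\phi(X_1^\circ+x)]-\E[\phi(X_1^\circ)]\big|^2
=8\,T_\beta(X_1^\circ+Ix,\,I).
\]
For $x\ne0$ the last two arguments are dependent, so this is positive. Thus
$A^X(X)>A^X(0)$ a.s., and $\zeta>A^X(0)$. Hence $\P(A^X(X)<\zeta)>0$, and the
limit in the theorem is positive. It is finite since $A^X\ge0$.

{\em A lower bound for $T_n$.} Let $\psi(y)$ be the right-hand side of
\eqref{eq:mix} with the integral restricted to $t\ge\lambda>0$. Define
$T_n^\psi$ and $T^\psi$ with $\psi(y)$ in place of $y^\beta$. The statistic
$n^2T_n$ is the trace of the product of the two doubly centered matrices of
$\beta$th powers of distances. Both $\psi(y)$ and $y^\beta-\psi(y)$ give
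negative semidefinite doubly centered matrices. Hence $T_n\ge T_n^\psi$. For the
same reason the integrand defining $T^\psi$ is bounded by a product of two
independent copies of $W$. So $T^\psi\to T$ as $\lambda\to0$. Fix $\lambda$ with
$T^\psi>T/2$. Then $T_n^\psi$ is a $V$-statistic with bounded kernel, and its
mean tends to $T^\psi$ by (A2). The bounded differences inequality gives
\begin{equation}\label{eq:low}
\P(T_n<T/2)=O(e^{-cn}).
\end{equation}

{\em Samples without a very large observation.} For families $x=(x_j)$ and
$y=(y_j)$ of vectors with means $\bar x,\bar y$, put
$C^\pi(x,y)=n^{-1}\sum_jx_{\pi(j)}\otimes y_j-\bar x\otimes\bar y$. This is
bilinear, and $T_n^\pi=|C^\pi(u,v)|^2$. The variance formula for a linear
permutation statistic, applied to each coordinate, gives
\begin{equation}\label{eq:permvar}
\E_\pi[|C^\pi(x,y)|^2]=\frac{\sum_j|x_j-\bar x|^2\sum_j|y_j-\bar y|^2}{n^2(n-1)}
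\le\frac{\sum_j|x_j|^2\sum_j|y_j|^2}{n^2(n-1)} .
\end{equation}
The variables $Q_j=|u_j|^2+|v_j|^2\le c\,(1+J_j+J_j')$ are stochastically
dominated by one Pareto variable of index $\kappa$. By \eqref{eq:BK} and
Lemma~\ref{lem:trim} there are a constant $K$ and an integer $m$ with the
following property. With probability $1-o(n^{1-2\kappa})$, some set $S$ of $m$
indices satisfies $\sum_{j\notin S}Q_j\le Kn$.

Suppose that this holds and that $\max_j(J_j\vee J_j')\le\vep n^2$. Put
$u_j^S=u_j\1(j\in S)$, and likewise for $v$. Expand $C^\pi(u,v)$ into four terms
according to $u=u^S+(u-u^S)$ and $v=v^S+(v-v^S)$. By \eqref{eq:permvar}, the
three terms other than $C^\pi(u^S,v^S)$ have mean square at most
$c\,(\vep+1/n)$. With $\P_\pi$-probability at least $1-m^2/n$ the sets $S$ and
$\pi(S)$ are disjoint. In that case only the product of the means remains in
$C^\pi(u^S,v^S)$, and its norm is at most $c\,(\vep+1/n)$. These constants do
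not depend on $\vep$.

We can thus fix $\vep<T/(2\zeta)$ so small that
$\P_\pi(T_n^\pi\ge T/2)\le\xi$ for such samples and large $n$. The $2n$ events
$\{J_j>\vep n^2\}$, $\{J_j'>\vep n^2\}$ are independent, and each has
probability of order $n^{-2\kappa}$. Together with \eqref{eq:low} this gives
\begin{equation}\label{eq:two}
\Pi_n^{\rm perm}=n\,\P(J_1>\vep n^2,\mbox{ accept})
+n\,\P(J_1'>\vep n^2,\mbox{ accept})+o(n^{1-2\kappa}).
\end{equation}

{\em A very large common jump.} Condition on $J_1>\vep n^2$. By \eqref{eq:tail}
and \eqref{eq:split}, $|u_1|$ and $|v_1|$ are of exact order $n$ in probability,
while $\sum_{j\ge2}Q_j=O_\P(n)$. By \eqref{eq:Tn}, $T_n$ is of exact order
$n^2$. By \eqref{eq:permvar}, $\E_\pi[T_n^\pi]=O_\P(n)$. Markov's inequality
shows that the test rejects with conditional probability tending to one. So the
first term in \eqref{eq:two} is $o(n^{1-2\kappa})$.

{\em A very large jump in $Y$ alone.} Condition on $J_1'>\vep n^2$ and put
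$\Theta=2\sigma^\beta J_1'/n^2$. This variable is independent of $(X_j)$, is
bounded away from zero, and has a Pareto limit law. By \eqref{eq:split},
$|v_1|^2/n^2=\Theta+o_\P(1)$. The statement about $T_n$ in Lemma~\ref{lem:good}
does not involve the level, and the conditioning does not affect $G_1$. Hence
\[
T_n=T+A^X(X_1)\,\Theta+o_\P(1).
\]
By \eqref{eq:permvar}, the contribution of $v_2,\dots,v_n$ to $C^\pi(u,v)$ is
$o_\P(1)$, jointly in the data and $\pi$. The contribution of $v_1$ is
$n^{-1}(u_{\pi(1)}-\bar u)\otimes v_1$, and $\bar u=o_\P(1)$. Hence
\[
T_n^\pi=A^X(X_{\pi(1)})\,\Theta+o_\P(1).
\]
The empirical law of the $A^X(X_j)$ converges to the law of $A^X(X)$. Equality
in $T+A^X(X_1)\Theta\le\zeta\Theta$ has probability zero in the limit, since
$T>0$ and the limit law of $\Theta$ is continuous. In view of \eqref{eq:quant},
acceptance therefore coincides with the event
$\{(\zeta-A^X(X_1))\,\Theta>T\}$, up to conditional probability $o(1)$.

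Since $\vep<T/(2\zeta)$, this event implies $J_1'>\vep n^2$. By \eqref{eq:tail}
and dominated convergence,
\[
n^{2\kappa}\,\P(J_1'>\vep n^2,\mbox{ accept})\to
\Lambda\,(2\sigma^\beta/T)^\kappa\,\E[(\zeta-A^X(X))_+^\kappa].
\]
Finally, $\sigma^{\beta\kappa}=1-\rho^\alpha$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plug}]
By Lemma~\ref{lem:good}, on $G_i$,
\begin{equation}\label{eq:plug}
s_n^*+\wh e_n/n-T_n\ge(q-1)\,w_i+\wh e_n/n-T-\delta\,(1+w_i).
\end{equation}
If $q>1$, take $\delta<q-1$. The right-hand side is then positive once $w_i$
exceeds a constant. The disjoint events used for
Theorem~\ref{thm:general}, together with \eqref{eq:Wtail}, give the bound
$c\,n^{1-\kappa}$.

For general $q$, note that $\wh e_n=n^{-2}\sum_j|\wh a_j|^2\sum_j|\wh b_j|^2$.
On $G_1$, with $\vep\le c_0/2$ and $n$ large,
\[
\sum_j|\wh a_j|^2\ge\sum_{j\ge2}|a_j|^2\ge(n-1)\,c_0^2/4,\qquad
|\wh b_1|^2\ge|v_1|^2/8 .
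\]
Choose $K$ with $\P(J\le K)\ge1/2$ for all $n$. On $G_1\cap\{J_1\le K\}$ we then
have $\wh e_n/n\ge c_1w_1$, where $c_1>0$ does not depend on $\vep$ or $\delta$.
Take $\delta<c_1$. For a large constant $K'$, the events
$G_i\cap\{J_i\le K,\ J_i'>K'n^2\}$ force $w_i$ to be large, by \eqref{eq:split}
and Lemma~\ref{lem:pop}(2). They are therefore disjoint, and on each of them the
right-hand side of \eqref{eq:plug} is positive. By \eqref{eq:tail} their total
probability is at least $c\,n^{1-2\kappa}$.
\end{proof}

\appendix
\section{Tails of stable sheets and of trimmed sums}
\begin{lemma}\label{lem:tail}
Assume {\rm (S1)} and put
$\Lambda_n=C_\alpha\int_{[0,1]^d}\mu_n([\mathbf s,\mathbf 1])^{\alpha/2}\,d\mathbf s$.
Then
\[
\sup_n\big|x^\alpha\,\P(\|X\|_{(n)}>x)-\Lambda_n\big|\to0,\qquad x\to\infty .
\]
Under {\rm (S3)} we have $\Lambda_n\to\Lambda$.
\end{lemma}
\begin{proof}
The jumps $(z,\mathbf s)$ of the sheet form a Poisson process with intensity
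$\frac12\alpha C_\alpha|z|^{-1-\alpha}\,dz\,d\mathbf s$; see
\cite[Chapter 3]{ST}. Fix $0<\delta<\vep<1/2$. Write $X=X^b+X^s$, where $X^b$
collects the jumps with $|z|>\delta x$. By symmetry $X^s$ is centered, and its
variance at any point is at most $c\,(\delta x)^{2-\alpha}$. Hence
\[
\P(\|X^s\|_{(n)}>\vep x)\le c\,\delta^{2-\alpha}\vep^{-2}x^{-\alpha}.
\]
The number of jumps in $X^b$ is Poisson with mean
$\lambda=C_\alpha(\delta x)^{-\alpha}$. One jump contributes a function of norm
$|z|\,\mu_n([\mathbf s,\mathbf 1])^{1/2}\le|z|$. So, uniformly in $n$ and
$y\ge\delta x$,
\[
\P(\|X^b\|_{(n)}>y)=e^{-\lambda}\Lambda_n\,y^{-\alpha}+O(\lambda^2).
\]
Take $y=(1\pm\vep)x$ and use the triangle inequality. Then let $x\to\infty$,
$\delta\to0$ and $\vep\to0$, in this order. Under (S3),
$\mu_n([\mathbf s,\mathbf 1])\to\prod_i(1-s_i)$, and bounded convergence gives
$\Lambda_n\to\Lambda$.
\end{proof}

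The last lemma is a form of the stopping time argument of Hoffmann-J{\o}rgensen
\cite{HJ}.

\begin{lemma}\label{lem:trim}
Let $(V_j)$ be iid and non-negative. Let $\Sigma^{[m]}$ be the sum of
$V_1,\dots,V_n$ without its $m$ largest terms. Then for $t>0$,
\[
\P\big(\Sigma^{[m]}>(m+1)\,t\big)\le\P(V_1+\dots+V_n>t)^{m+1}.
\]
\end{lemma}
\begin{proof}
We may assume $\P(V_1>0)>0$. Cut the sequence into consecutive blocks, each of
which ends as soon as its sum exceeds $t$. The block lengths are iid. Suppose
that at most $m$ blocks are completed by time $n$. Deleting the last term of
each completed block leaves a total of at most $(m+1)t$. So on the event in
question, each of the first $m+1$ blocks has length at most $n$.
\end{proof}

\end{document}
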